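\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathsf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf A Short Proof of the Stationary Communication Rate Formula for
Networked Event-Triggered Stochastic Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Liu, Mamduhi, and Hirche gave a formula for the stationary average
communication rate (ACR) of a scalar linear plant with i.i.d.\ Gaussian noise,
whose transmissions are triggered by an error threshold and a time limit $T$.
Their convergence proof relies on the Jury stability criterion. This paper
replaces it with one subtraction and the triangle inequality. The new argument
gives the existence and the value of the limit together, and it uses no
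polynomial roots, matrices, or limit theorems of probability. It covers every
$T\geq 2$. For $T=1$, the scheduler is periodic and the limit does not exist.
The same subtraction yields, for $T\geq 2$, a geometric error bound that depends
only on the ratio of the threshold to the standard deviation of the noise.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ensors} in a networked control system often have little energy
or bandwidth to spare. An event-based scheduler saves both by transmitting only
when the estimation error is large or the link has been silent for too long. For
such a networked event-triggered stochastic control system (NET-SCS), the
probability of a transmission at time $k$ is called the \textit{average
communication rate} (ACR). Its limit, the \textit{stationary ACR}, measures the
long-run load on the network.

Zhang, Liu, Mamduhi, and Hirche~\cite{zhang} derived a linear recursion for the
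ACR. Their main theorem~\cite[Theorem~1]{zhang} states that the stationary ACR
exists and equals $1/(1+P_1+\cdots+P_T)$. Here, $T$ is the longest permitted
silence and $P_n$ is the probability that the $n$ steps after a transmission are
all silent. Their proof forms a companion matrix and follows the signs and the
ordering of the entries through the Jury array~\cite{jury} of its characteristic
polynomial.

Other routes to this result are known. It is a case of the renewal theorem of
Erd\H{o}s, Feller, and Pollard~\cite{efp}, for which Shenoy~\cite{shenoy} gives
an elementary proof when the inter-event times are bounded. For a randomized
trigger, Demirel \textit{et al.}~\cite[Theorem~12]{demirel} obtained the same
expression for the time-averaged rate from the ergodic theorem for Markov
chains. One can also replace the Jury array with the Enestr\"om--Kakeya
argument~\cite{survey}. Each route either quotes a general convergence theorem
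or needs separate steps to exclude oscillation and to identify the limit.

This paper takes a shorter route. We center the recursion at the claimed limit
and subtract from it $r$ times its delayed copy, for a suitable $r<1$. For the
NET-SCS, the absolute values of the resulting coefficients add up to exactly
\begin{equation}\label{eq:key}
1-(1-r)(P_2+\cdots+P_T).
\end{equation}
This is less than one for $T\geq2$, so the centered sequence tends to zero.

The ingredients are classical. The subtraction is the time-domain form of
multiplying a polynomial by a linear factor, which underlies the
Enestr\"om--Kakeya theorem and its extensions to unimodal
coefficients~\cite{survey,gg}. Rewriting a recursion until its absolute
coefficient sum falls below one is developed, as an alternative to the Jury
test, by AlSharawi, C\'anovas, and Kallel~\cite{ack,ac}. Berenhaut and
Lund~\cite{bl} derive geometric convergence rates of renewal sequences from
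hazard rates, which here are the numbers $1-P_n/P_{n-1}$. What we add is the
observation that a single subtraction suffices for this problem, even though
the first hazard rate is zero. The contributions are the following.
\begin{enumerate}
\item A short, self-contained proof of~\cite[Theorem~1]{zhang}. It covers both
$P_1<1$, which the proof in~\cite{zhang} uses, and $P_1=1$, which the scheduler
produces. The only excluded case is $T=1$ with $P_1=1$, where the statement is
false.
\item For $T\geq2$, a geometric bound on the distance between the transient and
the stationary ACR that is uniform in $T$ and in the plant parameter $A$.
\end{enumerate}

Sec.~\ref{sec:prelim} recalls the model. Sec.~\ref{sec:rate} derives the
recursion and states the results, whose proofs are in the Appendix.
Sec.~\ref{sec:compare} compares the argument with the existing ones, and
Sec.~\ref{sec:conclusion} closes the paper. No cited result is used in any
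proof.

\textit{Notation}: We write $\mathbb{N}=\{0,1,\ldots\}$ and
$\mathbb{N}^+=\{1,2,\ldots\}$. Probability and expectation are $P(\cdot)$ and
$\E(\cdot)$, and $\mathbf{1}_G$ is the indicator of an event $G$. An empty sum
is zero.

\section{Problem Statement and Preliminaries}\label{sec:prelim}

This section recalls the setting and the terminology of~\cite{zhang}.

\subsection{The Plant and the State Estimation Error}

The plant is $x_{k+1}=Ax_k+Bu_k+w_k$, $k\in\mathbb{N}$, with
$A,B\in\mathbb{R}$, a control input $u_k$, and a known initial state $x_0$.

\begin{assumption}\label{as:noise}
The variables $w_0,w_1,\ldots$ are independent and Gaussian, with mean zero and
variance $\sigma^2>0$.
\end{assumption}

Let $\delta_k=1$ if the state is transmitted at time $k$, and $\delta_k=0$
otherwise. The estimate is $\hat{x}_k=x_k$ in the first case and
$\hat{x}_k=A\hat{x}_{k-1}+Bu_{k-1}$ in the second. Starting from $\delta_0=1$,
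the error $e_k=x_k-\hat{x}_k$ obeys
\begin{equation}\label{eq:error}
e_0=0,\qquad e_k=(1-\delta_k)(Ae_{k-1}+w_{k-1}).
\end{equation}

\subsection{The Event-Triggered Scheduler and Its ACR}

Fix a threshold $\eta>0$ and a time limit $T\in\mathbb{N}^+$. For
$k\in\mathbb{N}^+$, let $\iota$ be the latest transmission time before $k$. The
scheduler is
\begin{equation}\label{eq:scheduler}
\delta_k=\begin{cases}
1, & \text{if } |e_{k-1}|\geq\eta \text{ or } k-\iota>T,\\
0, & \text{otherwise}.
\end{cases}
\end{equation}
The \textit{transient ACR} is $a_k=\E(\delta_k)$. The problem is to show that
the stationary ACR $\E(\delta_\infty)=\lim_{k\to\infty}a_k$ exists and to find
its value.

\section{Communication Rate Analysis}\label{sec:rate}

We need two facts about the system: the probabilities of silence decrease, and
they determine the ACR recursively. Both come from~\cite{zhang}, apart from the
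correction in Remark~\ref{rm:T1}, and both are derived here in full.

\subsection{The Predictive Indexes and Coefficients}

Let $G_n$ be the event $\delta_1=\cdots=\delta_n=0$. The \textit{predictive
indexes} are $P_n=P(G_n)$, with $P_0=1$. The time limit forces $P_n=0$ for
$n>T$.

\begin{property}\label{py:monotone}
Under Assumption~\ref{as:noise}, $1=P_1>P_2>\cdots>P_T>0$.
\end{property}

Indeed, $e_0=0$ gives $\delta_1=0$, so $P_1=1$. For $2\leq n\leq T$, the event
$G_n$ occurs exactly when $G_{n-1}$ occurs and $|Ae_{n-2}+w_{n-2}|<\eta$. By
\eqref{eq:error} and \eqref{eq:scheduler}, $G_{n-1}$ and $e_{n-2}$ depend only
on the $w_j$ with $j<n-2$. Hence,
\begin{equation}\label{eq:g}
P_n=\E\big(\mathbf{1}_{G_{n-1}}\,g(Ae_{n-2})\big),
\end{equation}
where $g(y)=P(|y+w_0|<\eta)$. Since $0<g<1$, induction on $n$ gives
$0<P_n<P_{n-1}$.

The \textit{predictive coefficients} are the conditional probabilities
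$\overline{P}_n=P_n/P_{n-1}$, so that $P_n=\prod_{i=1}^n\overline{P}_i$ for
$1\leq n\leq T$.

\subsection{The Recursive Model}

The event $\delta_j=1$ is independent of $w_j,w_{j+1},\ldots$, and it resets
both the error and the timer. On this event, the system therefore runs from time
$j$ as it does from time $0$, driven by fresh noise. Consequently, for
$0\leq n\leq k$, the last transmission in $\{0,\ldots,k\}$ occurs at time $k-n$
with probability $P_na_{k-n}$. These probabilities add up to one. Setting
$a_k=0$ for $k<0$, we obtain
\begin{equation}\label{eq:rec}
a_k+P_1a_{k-1}+\cdots+P_Ta_{k-T}=1,\quad k\in\mathbb{N},
\end{equation}
which is the recursive model~\cite[Eq.~(16)]{zhang}.

\subsection{The Existence and the Value of the Stationary ACR}

\begin{theorem}\label{th:main}
Let $T\in\mathbb{N}^+$, let $1\geq P_1>\cdots>P_T>0$ be real numbers, and let
$a_k$ solve \eqref{eq:rec} with $a_k=0$ for $k<0$. Unless $T=1$ and $P_1=1$,
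\begin{equation*}
\lim_{k\to\infty}a_k=\frac{1}{1+P_1+\cdots+P_T}.
\end{equation*}
In particular, under Assumption~\ref{as:noise} and for every $T\geq2$, the
stationary ACR of \eqref{eq:error}--\eqref{eq:scheduler} exists and equals
\begin{equation}\label{eq:stationary}
\E(\delta_\infty)=\frac{1}{1+\sum_{n=1}^T\prod_{i=1}^n\overline{P}_i}.
\end{equation}
\end{theorem}

\begin{proof}
The proof is given in Appx.-A.
\end{proof}

\begin{remark}\label{rm:T1}
The exception cannot be removed. If $T=1$ and $P_1=1$, then \eqref{eq:rec}
produces $1,0,1,0,\ldots$, and this is what the scheduler \eqref{eq:scheduler}
does for $T=1$. The case is not excluded in~\cite{zhang}, whose proof uses the
inequality $P_1<1$ from its Property~5. The actual value is $P_1=1$, as also
recorded in~\cite[Sec.~IV-A]{zhang}. Theorem~\ref{th:main} covers both readings:
every $T\geq1$ if $P_1<1$, and every $T\geq2$ if $P_1=1$.
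\end{remark}

The proof also shows how quickly the limit is approached. The following
by-product is not needed for Theorem~\ref{th:main}.

\begin{proposition}\label{pp:speed}
Let Assumption~\ref{as:noise} hold and let $r=P(|w_0|<\eta)$. For all
$A\in\mathbb{R}$, $T\geq2$, and $k\in\mathbb{N}$, the ACR of
\eqref{eq:error}--\eqref{eq:scheduler} satisfies
\begin{equation*}
|\E(\delta_k)-\E(\delta_\infty)|\leq(1-r+r^2)^{k/3}.
\end{equation*}
\end{proposition}

\begin{proof}
The proof is given in Appx.-B.
\end{proof}

Since $r$ depends only on $\eta/\sigma$, this ratio alone gives a settling time
for the network load, whether or not the plant is stable.

\section{Comparison with the Existing Proofs}\label{sec:compare}

All the approaches below start from Property~\ref{py:monotone} and
\eqref{eq:rec}, or from equivalent facts. We compare the work that remains
afterwards.

\subsection{The Steps That Are Removed}

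\subsubsection{Root location}
The proof in~\cite{zhang} needs the Jury criterion, an induction over the rows
of the array, and the theorem that a linear recursion decays when its
characteristic roots lie in the open unit disk. The Enestr\"om--Kakeya theorem
avoids the array. For $P_1=1$, however, it only places the roots in the closed
disk. One must still exclude the unit circle and then pass from roots to
sequences. Appx.-A estimates the real sequence directly and needs none of these
steps.

\subsubsection{Renewal and Markov chain theorems}
The renewal theorem~\cite{efp} and the convergence theorem for aperiodic Markov
chains each contain the desired convergence as a special case. Quoting them
moves the work into their proofs.

\subsubsection{Averaging}
Subtracting two consecutive instances of \eqref{eq:rec} expresses $a_k$ as an
average of earlier terms, with weights $P_{n-1}-P_n$. The elementary proof
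in~\cite{shenoy} works with this form. As the weights add up to exactly one,
the triangle inequality gives no decay. One shows instead that the maximum and
the minimum over a sliding window are monotone, proves that their limits
coincide, and identifies the common value separately. In Appx.-A, one
inequality replaces these three steps.

\subsubsection{Repeated substitution}
The method of~\cite{ack,ac} is the closest to ours. It eliminates the most
recent term of the recursion, repeatedly if necessary. For $P_1=1$, its first
step produces the averaging form above, whose absolute coefficient sum is still
one. We instead leave part of that term in place. Lowering the multiplier from
$1$ to $r$ creates one negative coefficient, of size $1-r$. It also lowers the
sum of the others, which stay nonnegative, by $(1-r)(1+P_2+\cdots+P_T)$. The net
gain is the one in \eqref{eq:key}.

\subsection{A Numerical Example}

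Let $T=2$ and $\eta=\sigma$, so that $P_1=1$ and $P_2=r\approx0.683$. The
deviation $d_k=a_k-1/(2+r)$ satisfies $d_k=-d_{k-1}-rd_{k-2}$, whose absolute
coefficient sum is about $1.683$. After the subtraction, it satisfies
\begin{equation*}
d_k=-(1-r)d_{k-1}+r^2d_{k-3},
\end{equation*}
whose absolute coefficient sum is about $0.783$. For this threshold,
Proposition~\ref{pp:speed} bounds the deviation by $0.922^k$ for every $A$ and
every $T\geq2$.

\section{Conclusion}\label{sec:conclusion}

For a scalar NET-SCS with i.i.d.\ Gaussian noise and a time limit $T\geq2$, one
subtraction turns the centered ACR recursion into a contraction. This gives the
existence of the stationary ACR, its value, and a geometric error bound. The
remaining case $T=1$ is periodic and has no stationary ACR.

\section*{Appendix}

\subsection{Proof of Theorem~\ref{th:main}}

Set $P_0=1$, $P_{T+1}=0$, and $d_k=a_k-1/(P_0+\cdots+P_T)$ for every integer
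$k$. Then $|d_k|\leq1$ for $k\leq0$, and \eqref{eq:rec} becomes
\begin{equation*}
d_k+P_1d_{k-1}+\cdots+P_Td_{k-T}=0,\quad k\geq0.
\end{equation*}
Let $r=\max_{2\leq n\leq T+1}P_n/P_{n-1}$, which lies in $[0,1)$. Subtracting
$r$ times the equation at $k-1$ from the equation at $k$ gives
\begin{equation}\label{eq:subtract}
d_k=\sum_{n=1}^{T+1}(rP_{n-1}-P_n)\,d_{k-n},\quad k\geq1.
\end{equation}
The coefficients with $n\geq2$ are nonnegative by the choice of $r$. With
$S=P_2+\cdots+P_T$, the absolute values of all the coefficients therefore add up
to
\begin{align*}
q&=|r-P_1|+rP_1-(1-r)S\\
 &\leq\max(r,P_1)-(1-r)S<1.
\end{align*}
The first inequality uses $rP_1\leq\min(r,P_1)$. The second holds because
$P_1<1$ or $S>0$. Thus, for $k\geq1$,
\begin{equation*}
|d_k|\leq q\max\big(|d_{k-1}|,\ldots,|d_{k-T-1}|\big).
\end{equation*}
Hence $|d_k|\leq1$ for all $k$ and, by induction on $m$, $|d_k|\leq q^m$ for
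$k\geq m(T+1)$. So $d_k\to0$, which is the claimed limit. By
Property~\ref{py:monotone}, it applies to the NET-SCS for $T\geq2$ and gives
\eqref{eq:stationary}. \hfill$\square$

\subsection{Proof of Proposition~\ref{pp:speed}}

Let $p_w$ be the density of $w_0$. The function $g$ in \eqref{eq:g} is even,
and $g'(y)=p_w(\eta+y)-p_w(\eta-y)\leq0$ for $y\geq0$. Hence $g\leq g(0)=r$. By
\eqref{eq:g}, $P_n\leq rP_{n-1}$ for $2\leq n\leq T$, and $P_2=r$ because
$e_0=0$. So $r$ is the multiplier used in Appx.-A.

Put $\lambda=(1-r+r^2)^{1/3}$. Since $r^3<1-r+r^2<1$, we have $r<\lambda<1$.
Using $P_1=1$,
\begin{align*}
&\sum_{n=1}^{T+1}\frac{|rP_{n-1}-P_n|}{\lambda^n}\\
&\quad=\frac{1-r}{\lambda}+\frac{r}{\lambda^2}
 -\Big(1-\frac{r}{\lambda}\Big)\sum_{n=2}^{T}\frac{P_n}{\lambda^n}\\
&\quad\leq\frac{1-r}{\lambda}+\frac{r^2}{\lambda^3}
 \leq\frac{1-r+r^2}{\lambda^3}=1,
\end{align*}
where the first inequality keeps only the term $n=2$ of the subtracted sum. For
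$k\leq0$, we have $|d_k|\leq1\leq\lambda^k$. Induction on $k$ in
\eqref{eq:subtract} now gives $|d_k|\leq\lambda^k$ for all $k$.
\hfill$\square$

\end{document}
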